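# Linear Copositive Programming problems with integer data: exact solution by an expected polynomial number of semidefinite programs and copositivity tests

Claude

*Autonomous unpublished manuscript*

**Abstract**

Linear Copositive Programming contains two difficult tasks as special cases: solving a semidefinite program exactly, and testing a matrix for (strict) copositivity. We show that these two tasks suffice for the general problem with integer data. We work in the real number model, with an exact oracle for each task. A randomized algorithm, whose answer is always correct, decides feasibility, boundedness and attainment, and returns an exact optimal solution whenever there is one. For $n$ variables, matrices of order $k$ and integer data bounded by $H$, the expected number of operations and the expected total size of the oracle queries are polynomial in $k$, $n$ and $\log\log H$. Neither the Slater condition nor the isolation of the immobile indices is assumed. For feasible problems with normalized real data on the unit box, accuracy $\varepsilon$ is reached at an expected cost polynomial in $k$, $n$ and $\log\log(1/\varepsilon)$. Exactness rests on a consequence of the theory of immobile indices: an index may be discarded if two of its positive coordinates lie below a threshold determined by the problem. In the same model, and again for integer data, we check the Slater condition and the Isolation Assumption and compute exact completely positive factorizations.

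**KEYWORDS** Copositive Programming, Semi-Infinite Programming, Semidefinite Programming, immobile index, exchange method, oracle complexity.

**Abbreviations:** LCP (Linear Copositive Programming), SDP (Semidefinite Programming), SIP (Semi-Infinite Programming), CQ (Constraint Qualification)

**AMS CLASSIFICATION** 90C25, 90C34, 90C22, 90C60

## 1. Introduction

A problem of Linear Copositive Programming (LCP) asks for the minimum of a linear function over an affine section of the cone

$$\mathcal C:=\{D\in\mathcal S(k):\ t^TDt\ge0\ \ \forall t\in\mathbb R^k_+\}.$$

Such problems and their duals model many quadratic and combinatorial problems [1,2]. They are difficult for two different reasons. Testing membership in $\mathcal C$ is co-NP-complete [3]. In addition, LCP contains Semidefinite Programming (SDP), and so it inherits duality gaps, unattained optima, and solutions that are irrational or doubly exponentially large.

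For problems without the Slater condition, Kostyukova and Tchemisova [4] proved an optimality criterion in terms of the *immobile indices*, assuming these to be isolated. The assumption was removed in [5]. Exact duals in the spirit of Ramana [6] and regularization procedures followed in [7,8]. One motivation stated in [4] is the construction of efficient methods for LCP. This raises a basic question. Suppose that one can test copositivity and solve SDP problems. Can one then solve an arbitrary LCP problem exactly with polynomially many such steps?

The known methods do not settle this question. Simplicial partitions [9], cutting planes [10] and subgradient steps [11] produce approximate solutions, and finite termination of a cutting plane method is left open in [12]. The finite semidefinite algorithm of [13] concerns the copositivity of a single matrix. The cone $\mathcal C$ cannot be replaced by a semidefinite description, since it has none for $k\ge5$ [14].

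The closest general result is the equivalence of separation and optimization [15], which gives accuracy $\varepsilon$ after a number of steps polynomial in $\log(1/\varepsilon)$. For exact answers this bound is exponential. For example, the system

$$x_1\ge 1/2,\qquad x_{i+1}\ge x_i^2,\ \ i=1,\dots,n-1,\qquad x_n\le0$$

is infeasible, but it becomes feasible after a perturbation of size $2^{-2^{n-1}}$.

In this paper, we answer the question affirmatively for problems with integer data, using randomization and the real number model [16] (Theorem 5.3). No constraint qualification (CQ) is needed. For feasible normalized problems with real data on a box, we replace $\log(1/\varepsilon)$ by $\log\log(1/\varepsilon)$ (Theorem 5.4). To our knowledge, these are the first bounds of this kind for LCP. They are bounds on oracle complexity. The queries have real entries, and the tested matrices have polynomial order, in general larger than $k$.

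The proof has three steps.

1. We use immobile indices to show that the index set can be truncated without changing the solution.
2. We cover the truncated set by finitely many boxes. Each box has a short binary code and gives a small semidefinite cut that is valid on all of $\mathcal C$.
3. We run Clarkson's reweighting method [17] on this exponentially large family without listing it. Copositivity tests and the hashing technique of [18] are used to draw the samples.

The idea of sampling implicitly given weighted sets with an NP oracle comes from [19,20].

Section 2 contains the truncation theorem, and Section 3 constructs the cuts. The exchange procedure is analysed in Section 4, and the main results are proved in Section 5. Section 6 applies them to regularization and to completely positive factorization. We close with some remarks in Section 7.

## 2. Immobile indices and truncation of the index set

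Let $\mathcal S(k)$ be the space of symmetric $k\times k$ matrices with the inner product $A\bullet B:=\operatorname{trace}(AB)$. We write $e_p$ for the $p$-th unit vector, $e$ for the all-ones vector, and $\operatorname{supp}t$ for the support of a vector $t$. Logarithms are binary.

Consider the LCP problem

$$\min_{x\in\mathbb R^n}c^Tx\quad\text{s.t.}\quad \mathcal A(x):=A_0+\sum_{i=1}^nx_iA_i\in\mathcal C,\tag{1}$$

and denote its feasible set by $X$. It is a problem of Semi-Infinite Programming (SIP) with the index set $T:=\{t\in\mathbb R^k_+:e^Tt=1\}$. For $X\neq\emptyset$, its set of immobile indices is

$$T^*:=\{t\in T:\ t^T\mathcal A(x)t=0\ \ \forall x\in X\}.$$

The Slater condition is equivalent to $T^*=\emptyset$, and the Isolation Assumption is equivalent to the finiteness of $T^*$ [4].

For $\sigma\in(0,1)$, define the truncated index set

$$I_\sigma:=\{t\in[0,1]^k:\ \text{at most one coordinate of } t \text{ lies in }(0,\sigma)\}.$$

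It grows as $\sigma$ decreases.

**Theorem 2.1.** *Let $\mathcal B\subset\mathcal S(k)$ be a convex set with $\mathcal B\cap\mathcal C=\emptyset$. Then there is $\sigma\in(0,1)$ such that every $D\in\mathcal B$ satisfies $t^TDt<0$ for some $t\in I_\sigma$.*

The set $\mathcal B$ need not be closed, and its distance from $\mathcal C$ may be zero.

**Proof.** Assume that all the convex sets

$$\mathcal B_\sigma:=\{D\in\mathcal B:\ t^TDt\ge0\ \ \forall t\in I_\sigma\}$$

are nonempty. They shrink as $\sigma$ decreases, so for all small $\sigma$ they have the same affine hull $\mathcal H$. Consider their immobile indices,

$$T^0:=\{t\in T:\ t^TDt=0\ \ \forall D\in\mathcal H\}.$$

Form a finite, possibly empty, set $V\subset T^0$ by choosing one index for each support that occurs in $T^0$.

Let $\sigma$ be small, and let $D\in\mathcal B_\sigma$ and $v\in V$. For every $p$ and all small $\theta>0$, the vector $v/2+\theta e_p$ belongs to $I_\sigma$. Since $v^TDv=0$, we get $\theta\,e_p^TDv+\theta^2D_{pp}\ge0$, and hence $Dv\ge0$. Thus, for all small $\sigma$,

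$$\mathcal B_\sigma\subset\mathcal B':=\{D\in\mathcal B:\ Dv\ge0\ \ \forall v\in V\}.$$

Next, put

$$\Omega:=\{t\in T:\ \operatorname{supp}v\not\subset\operatorname{supp}t\ \ \forall v\in V\}.$$

This set is a union of closed faces of $T$, so it is compact. By the choice of $V$, it is disjoint from $T^0$.

We claim that every $D\in\mathcal B'$ takes a negative value on $\Omega$. Since $D\notin\mathcal C$, there is $t\in T$ with $t^TDt<0$. Choose such a $t$ with the smallest possible support. If $t\notin\Omega$, then $t=t'+\mu v$, where $v\in V$, $\mu>0$, and $t'\ge0$ has a smaller support than $t$. But

$$t'^TDt'=t^TDt-\mu(2t'+\mu v)^TDv<0,$$

which contradicts the choice of $t$. The claim follows, and in particular $\Omega\ne\emptyset$.

Apply the minimax theorem to the function $D\bullet U$ on the convex set $\mathcal B'$ and the compact convex set $\operatorname{conv}\{tt^T:t\in\Omega\}$. It gives a nonempty finite family of indices $\tau(j)\in\Omega$ and numbers $\mu_j>0$ such that

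$$\sum_j\mu_j\,\tau(j)^TD\tau(j)\le0\quad\forall D\in\mathcal B'.$$

For small $\sigma$, all the $\tau(j)$ belong to $I_\sigma$. Every term of the sum is then nonnegative on $\mathcal B_\sigma$, so it vanishes on $\mathcal B_\sigma$ and therefore on $\mathcal H$. Hence $\tau(j)\in T^0\cap\Omega$, a contradiction. $\square$

The argument follows the approach to regularization in [4,5,8]. The reduction of supports used in it also appears in [21].

The one small coordinate allowed in $I_\sigma$ produces the inequalities $e_p^TDv\ge0$, which are the additional constraints of the regularized problem in [4]. It cannot be dispensed with. In the duality gap example of [4], with the parameter equal to $1$,

$$t^T\mathcal A(x)t=(1-x_2)t_1^2-x_1t_2^2-2x_2t_2t_3.$$

The matrices with $x_1=-1$ and $0<x_2\le1$ form a convex set disjoint from $\mathcal C$. Yet for $x_2\le\sigma/2$, they are nonnegative at every $t\in[0,1]^k$ that has no coordinate in $(0,\sigma)$.

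## 3. A finite family of semidefinite cuts

Write the vectors of $\mathbb R^{k+2}$ as $y=(y_0,\dots,y_{k+1})$, and let $g$ be the last unit vector. Put

$$J:=\operatorname{diag}(1,-1,\dots,-1),\qquad q(y):=y^TJy,$$

$$\mathcal L:=\{y:\ y_0\ge0,\ q(y)\ge0\},\qquad \mathcal L_+:=\{y\in\mathcal L:\ g^Ty\ge0\},$$

$$\mathcal Y:=\{Y\succeq0:\ J\bullet Y\ge0,\ Yg\in\mathcal L\}.$$

The next lemma is due to Sturm and Zhang [22]. We include a proof because its constructive form is needed in Section 6.

**Lemma 3.1.** *The cone $\mathcal Y$ consists of the finite sums of matrices $yy^T$ with $y\in\mathcal L_+$. Such a decomposition can be found with polynomially many arithmetic operations and square roots. A symmetric matrix $B$ satisfies $y^TBy\ge0$ on $\mathcal L_+$ if and only if*

$$B-\lambda J-sg^T-gs^T\succeq0\quad\text{for some }\lambda\ge0,\ s\in\mathcal L.\tag{2}$$

**Proof.** Clearly $yy^T\in\mathcal Y$ for $y\in\mathcal L_+$. Let $Y\in\mathcal Y$. Put $y:=Yg/\sqrt{g^TYg}$ if $Yg\neq0$, and $y:=0$ otherwise. Then $y\in\mathcal L_+$ and

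$$Y=yy^T+\sum_iz_iz_i^T,\qquad g^Tz_i=0.$$

If $q(z_i)$ and $q(z_j)$ have opposite signs, a plane rotation of the pair $z_i,z_j$ preserves this representation and makes one of the two values zero. We may therefore assume that all $q(z_i)\ge0$ or all $q(z_i)\le0$.

A vector $z_i$ with $q(z_i)\ge0$ belongs to $\mathcal L_+$ up to sign. If other vectors remain, then $\sum_i|q(z_i)|\le q(y)$, and we split $yy^T$ among them in proportion to $|q(z_i)|$. It thus suffices to decompose $yy^T+zz^T$, where

$$y\in\mathcal L,\qquad g^Ty>0,\qquad g^Tz=0,\qquad q(z)<0\le q(y)+q(z).$$

Let $\alpha>0$ satisfy $q(y+\alpha z)=0$, and set

$$y':=\frac{y+\alpha z}{\sqrt{1+\alpha^2}},\qquad y'':=\frac{\alpha y-z}{\sqrt{1+\alpha^2}}.$$

Then $yy^T+zz^T=y'y'^T+y''y''^T$, with $q(y')=0$ and $q(y'')\ge0$. The numbers $\beta$ with $q(y+\beta z)\ge0$ form an interval containing $0$. On this interval $g^T(y+\beta z)>0$, so $y+\beta z$ never vanishes and stays in $\mathcal L_+$. Hence $y',y''\in\mathcal L_+$.

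Finally, take $y$ in the interior of $\mathcal L_+$. For small $\theta>0$, the matrix $yy^T+\theta I$ satisfies the three constraints defining $\mathcal Y$ strictly. By conic duality, the dual cone of $\mathcal Y$ is described by (2). $\square$

Fix an integer $h\ge1$, and put

$$\rho:=1-\frac1{4k},\qquad \sigma_h:=\rho^{2^h},\qquad N:=k(h+2).$$

A *code* is a triple $w=(a,b,m)$ with

$$a\in\{0,1\}^k,\qquad b\in\{0,e_1,\dots,e_k\},\qquad m\in\{0,\dots,2^h-1\}^k.$$

Writing $m$ in binary, we regard the set $W$ of all codes as a subset of $\{0,1\}^N$. For a code $w$, define $v\in\mathbb R^k_+$ by $v_p:=a_p\rho^{m_p}$, and put

$$Q_w:=\{t:\ \rho v\le t\le v+b\},$$

$$P_wy:=y_0v+\frac12\sum_{p=1}^ky_pv_pe_p+2y_{k+1}b,\qquad E_w:=\{P_wy:\ y\in\mathcal L_+,\ y_0=1\}.$$

We call the box $Q_w$ a *cell*. We say that $x$ *satisfies the cut* $w$ if $t^T\mathcal A(x)t\ge0$ for all $t\in E_w$.

**Proposition 3.2.** *The cells cover $I_{\sigma_h}$, and $Q_w\subset E_w\subset\mathbb R^k_+$ for every $w\in W$. A point $x$ satisfies the cut $w$ if and only if the matrix $B=P_w^T\mathcal A(x)P_w$ satisfies (2).*

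**Proof.** Let $t\in I_{\sigma_h}$. If $t_p\ge\sigma_h$, take $a_p=1$ and choose $m_p$ with $\rho^{m_p+1}\le t_p\le\rho^{m_p}$. Otherwise take $a_p=0$. Let $b=e_p$ if $t_p\in(0,\sigma_h)$, and $b=0$ if there is no such $p$. Then $t\in Q_w$.

Now let $t\in Q_w$. We can write $t=t'+\theta b$ with $\rho v\le t'\le v$ and $\theta\in[0,1]$. Thus $t=P_wy$, where $y_0=1$, $y_{k+1}=\theta/2$, and $|y_p|\le1/(2k)$ for $1\le p\le k$. This $y$ belongs to $\mathcal L_+$, so $t\in E_w$.

The inclusion $E_w\subset\mathbb R^k_+$ follows from $|y_p|\le y_0$ and $y_{k+1}\ge0$. The last statement is Lemma 3.1. $\square$

Thus each cut is an SDP constraint of order $O(k)$, and it is valid for $X$. Ellipsoidal covers of the index set were used for approximate copositivity detection in [23]. What matters here is that codes of length $O(kh)$ reach coordinates that are doubly exponentially small in $h$.

## 4. A randomized exchange procedure

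An algorithm may perform arithmetic operations and comparisons on real numbers, draw uniformly from a finite range of integers, and call two oracles.

- **SDP oracle.** Given an SDP problem with real data that is either infeasible or has an optimal solution, it reports infeasibility or returns an optimal solution.
- **Copositivity test.** Given a real symmetric matrix, it reports whether the matrix is strictly copositive, copositive but not strictly, or not copositive.

The *cost* of a run is the number of operations plus the total number of entries in all queries. It bounds both the number and the sizes of the oracle calls.

Both oracles solve special LCP problems. A matrix $B$ is positive semidefinite exactly when $\begin{pmatrix}B&-B\\-B&B\end{pmatrix}$ is copositive. The copositivity test returns the sign of $\max\{\lambda:\ D-\lambda ee^T\text{ is copositive}\}$.

Fix a box $\Pi=\Pi_R:=[-R,R]^n$ and a number $\eta\ge0$. Put

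$$f_0(x):=c^Tx+\eta\|x\|^2,\qquad f(x):=(f_0(x),x_1,\dots,x_n),$$

and let $\prec$ be the strict lexicographic order. For each $\bar x$, the set $\{x:f(x)\prec f(\bar x)\}$ is convex. For $\eta=0$ this is clear, and for $\eta>0$ it follows from the strict convexity of $f_0$.

For a finite list $G$ of codes, let $X(G)$ be the set of all $x\in\Pi$ that satisfy the cuts in $G$. It is compact and convex, and it contains $X\cap\Pi$. If it is nonempty, let $x(G)$ be the unique lexicographic minimizer of $f$ on it. The *outcome* of $G$ is either $x(G)$ or the statement $X(G)=\emptyset$. It can be found with at most $n+1$ calls to the SDP oracle.

The next lemma is the standard sampling lemma [17,24] in our setting.

**Lemma 4.1.** *Every list has a sublist of at most $n+1$ codes with the same outcome. Let $G$ consist of $r$ independent draws from a distribution $\pi$, and let $w$ be one more draw. Then the probability that $x(G)$ exists and fails the cut $w$ is at most $(n+1)/(r+1)$. This remains true if some draws are void, that is, impose no cut.*

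**Proof.** Let $B:=\Pi$ if $X(G)=\emptyset$, and $B:=\{x\in\Pi:f(x)\prec f(x(G))\}$ otherwise. No point of the convex set $B$ satisfies all the cuts in $G$. By Helly's theorem, the same holds for at most $n+1$ of them. These cuts have the same outcome as $G$.

Apply this to the list of all $r+1$ draws. Deleting a draw outside the resulting sublist does not change the outcome. So at most $n+1$ draws change the outcome when deleted. In the event under consideration, the last draw is one of them. The bound follows by symmetry. $\square$

Fix $\delta>0$. We say that $x$ *violates the cell* $Q_w$ if

$$\min_{t\in Q_w}t^T\mathcal A(x)t\le-\delta.$$

Such an $x$ also fails the cut $w$. Put

$$K:=2(n+1)(N+1),\qquad d:=N+K,\qquad r:=32(d+1)(n+1)^2.\tag{3}$$

Let points $x^1,\dots,x^j$ be given, where $0\le j\le K$. Define $Z_j\subset\{0,1\}^d$ as the set of pairs $(w,z)\in W\times\{0,1\}^K$ such that

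$$z_i=1\ \Longrightarrow\ i\le j\ \text{ and }\ x^i\text{ violates }Q_w.$$

If $\nu_j(w)$ of the given points violate $Q_w$, then $w$ occurs in exactly $2^{\nu_j(w)}$ pairs. Hence

$$|Z_j|=\sum_{w\in W}2^{\nu_j(w)}.\tag{4}$$

**Lemma 4.2.** *Let at most $2d+1$ linear equations modulo $2$ in $d$ unknowns be given. Whether some element of $Z_j$ satisfies them can be decided with one copositivity test, at a cost polynomial in $k,n,h$.*

**Proof.** We first express the question as a system of linear constraints in binary and bounded real variables. If $\beta$ is binary and $|u|\le M$, then $u'=\beta u$ is equivalent to

$$|u'|\le M\beta,\qquad |u'-u|\le M(1-\beta).\tag{5}$$

In terms of the binary digits $m_{pl}$ of $m_p$,

$$v_p=a_p\prod_{l=0}^{h-1}\bigl(1+(\rho^{2^l}-1)m_{pl}\bigr).$$

So $v_p$, and the product of $v_p$ with any bounded variable, can be expressed by $h+1$ applications of (5). The constants $\rho^{2^l}$ are computed by repeated squaring.

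Fix $i\le j$ and put $D:=\mathcal A(x^i)$. For this $i$, introduce a real vector $t$ and binary vectors $\alpha,\beta$. For all $p$, impose

$$\begin{gathered}\rho v_p\le t_p\le v_p+b_p,\qquad \alpha_p+\beta_p\le1,\\ \alpha_p(t_p-\rho v_p)=0,\qquad \beta_p(t_p-v_p-b_p)=0,\qquad (1-\alpha_p-\beta_p)(Dt)_p=0.\end{gathered}\tag{6}$$

Every minimizer of $t^TDt$ on $Q_w$ satisfies (6) for suitable $\alpha,\beta$. Every solution of (6) satisfies $t\in Q_w$ and

$$t^TDt=\gamma:=\sum_p\bigl(\alpha_p\rho v_p+\beta_p(v_p+b_p)\bigr)(Dt)_p.$$

Therefore the implication for $z_i$ in the definition of $Z_j$ holds if and only if (6) has a solution with $z_i(\gamma+\delta)\le0$. All products here are of the two kinds treated above. Bounds for all the variables are obtained from $t\in[0,2]^k$, $\delta$ and the entries of $D$.

Add the constraints $e^Tb\le1$ and $z_i=0$ for $i>j$. An equation modulo $2$ becomes an ordinary linear equation after subtracting twice an integer variable, written in binary. This gives the required system, of polynomial size.

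Now shift the real variables to make them nonnegative, include all upper bounds among the constraints, and introduce slack variables. The system takes the form

$$F\xi=\phi,\qquad \xi\ge0,\qquad \xi_p\xi_{p'}=0\ \ \forall (p,p')\in\mathcal P,$$

where $\mathcal P$ pairs each binary variable with the slack of its upper bound $1$. Because of the upper bounds, $F\xi=0$ and $\xi\ge0$ imply $\xi=0$. The quadratic form

$$\|F\xi-\xi_0\phi\|^2+\sum_{(p,p')\in\mathcal P}\xi_p\xi_{p'}$$

in $(\xi_0,\xi)$ is copositive, and each of its nonzero nonnegative zeros has $\xi_0>0$. Hence it fails to be strictly copositive exactly when the system is feasible. $\square$

The linearization through stationarity conditions and the final penalty form are familiar devices; see [2,3,25].

**Lemma 4.3.** *At a cost polynomial in $k,n,h$, one can make a random draw, possibly void, whose distribution $\pi$ satisfies*

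$$\pi(w)\ge\frac{2^{\nu_j(w)}}{8(d+1)|Z_j|}\qquad\forall w\in W.\tag{7}$$

**Proof.** We use hashing as in [18]. Choose $l\in\{1,\dots,d+1\}$ uniformly, and then choose a uniformly random affine map $\varphi:\mathbb F_2^d\to\mathbb F_2^l$. If $\varphi$ has no zero in $Z_j$, the draw is void. Otherwise find the lexicographically first such zero $(w,z)$, one bit at a time, and return $w$. This takes at most $d+1$ applications of Lemma 4.2.

One of the values of $l$ satisfies $2|Z_j|\le2^l<4|Z_j|$. The values of $\varphi$ at two distinct points are independent and uniform. For this $l$, a given element of $Z_j$ is therefore the only zero of $\varphi$ in $Z_j$ with probability at least

$$2^{-l}\bigl(1-|Z_j|2^{-l}\bigr)\ge\frac1{8|Z_j|}.$$

Summing over the $2^{\nu_j(w)}$ elements that contain $w$ gives (7). $\square$

**Procedure $\mathrm{EX}(h,\delta)$.** For $j=0,\dots,K-1$, do the following.

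1. Form a new list $G_j$ from $r$ independent draws of Lemma 4.3.
2. If $X(G_j)=\emptyset$, report this and stop.
3. Otherwise put $x^{j+1}:=x(G_j)$.

The cost of the procedure is polynomial in $k,n,h$.

**Proposition 4.4.** *Fix any $n+1$ cells, not necessarily distinct. With probability at least $1/2$, Procedure $\mathrm{EX}(h,\delta)$ finds an empty set $X(G_j)$ or produces a point that violates none of these cells.*

**Proof.** Let $S_j:=|Z_j|$ if the procedure produces $x^1,\dots,x^j$, and $S_j:=0$ otherwise. When $x^{j+1}$ is produced, the sum (4) increases by the weights $2^{\nu_j(w)}$ of the cells that it violates. By (7), the increase is at most

$$8(d+1)\,|Z_j|\;\pi\{w:\ x^{j+1}\text{ fails the cut }w\}.$$

Conditioning on the previous rounds and using Lemma 4.1 and (3), we get

$$\mathbb E S_{j+1}\le\Bigl(1+\frac{8(d+1)(n+1)}{r+1}\Bigr)\mathbb ES_j\le\Bigl(1+\frac1{4(n+1)}\Bigr)\mathbb ES_j.$$

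Since $S_0\le2^N$, it follows that

$$\mathbb ES_K\le2^N\exp\bigl((N+1)/2\bigr)\le2^{2N+1}.$$

Suppose that $K$ points are produced and each of them violates one of the fixed cells. Then some cell is violated at least $K/(n+1)=2N+2$ times, so $S_K\ge2^{2N+2}$. By Markov's inequality, this has probability at most $1/2$. $\square$

## 5. Exact solution of LCP problems without constraint qualifications

We need one consequence of effective quantifier elimination.

**Lemma 5.1.** *For every $\omega$, there is a constant $C$ with the following property. Let $\Sigma\subset\mathbb R$ be defined by a prenex first-order formula with at most $\omega$ blocks of quantifiers, at most $s$ variables and at most $s$ polynomials, where $s\ge2$. Suppose that the polynomials have degree at most $\omega$ and integer coefficients bounded in absolute value by $H\ge2$. Then every nonzero boundary point $\xi$ of $\Sigma$ satisfies*

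$$\bigl|\log|\xi|\bigr|\le2^{s^C}\log H.$$

**Proof.** By [26, Theorem 14.16], $\Sigma$ has a quantifier-free description by univariate integer polynomials whose coefficients have bit size at most $2^{s^{O(1)}}\log H$. A boundary point is a root of one of the nonzero polynomials in this description. Apply Cauchy's upper and lower bounds for nonzero roots. $\square$

In all applications below, $\omega$ is an absolute constant and $s$ is polynomial in $k,n$. In particular, the condition $x\in X$ takes one universal block. The symbol $\operatorname{poly}$ denotes a polynomial with absolute coefficients. We take $\eta=0$ everywhere except in Theorem 5.4.

**Theorem 5.2.** *There is a randomized algorithm that, for arbitrary real data and $R>0$, returns the lexicographic minimizer of $f$ on $X\cap\Pi_R$ or reports that this set is empty. Its answer is always correct, and its expected cost is finite. If the data and $R$ are integers bounded in absolute value by $H\ge4$, the expected cost is $\operatorname{poly}(k,n,\log\log H)$.*

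**Proof.** At stage $s=1,2,\dots$, run $\mathrm{EX}(h,2^{-2^{h'}})$ for all $h,h'\in\{1,\dots,s\}$. If an empty set $X(G)$ is found, report that $X\cap\Pi=\emptyset$. For each point $x(G)$ produced, test $\mathcal A(x(G))$, and return $x(G)$ if this matrix is copositive. Both answers are correct because $X\cap\Pi\subset X(G)$.

*Termination.* Consider the convex set

$$B:=\{x\in\Pi:\ f(x)\prec f(x')\ \ \forall x'\in X\cap\Pi\}.$$

It is disjoint from $X$, and it equals $\Pi$ if $X\cap\Pi=\emptyset$. Every point $x(G)$ is either feasible or belongs to $B$.

Theorem 2.1, applied to $\mathcal A(B)$, shows that the set

$$\Sigma:=\{\sigma\in(0,1):\ \forall x\in B\ \ \exists t\in I_\sigma\ \ t^T\mathcal A(x)t<0\}$$

is a nonempty interval with endpoints $0$ and $\sigma^*>0$. Let $h\geq1$ be the least integer with $\sigma_h<\sigma^*$. By Proposition 3.2, the finitely many convex sets

$$\{x\in B:\ t^T\mathcal A(x)t\ge0\ \ \forall t\in Q_w\},\qquad w\in W,$$

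have no common point. By Helly's theorem, there are $n+1$ cells whose union $Q$ satisfies

$$\mu(x):=\min_{t\in Q}t^T\mathcal A(x)t<0\qquad\forall x\in B.$$

For this $h$, there are only finitely many points of the form $x(G)$. So there is $h'$ such that

$$\mu(x(G))\le-2^{-2^{h'}}\qquad\text{whenever }x(G)\in B.\tag{8}$$

With these parameters, a point $x(G)$ that violates none of the $n+1$ cells is feasible. By Proposition 4.4, each stage $s\ge s_0:=\max\{h,h'\}$ ends the algorithm with conditional probability at least $1/2$. Stage $s$ costs $\operatorname{poly}(k,n,s)$. The expected total cost is therefore $\operatorname{poly}(k,n,s_0)$.

*Integer data.* The number $\sigma^*$ is a nonzero boundary point of $\Sigma$. The displayed definitions of $B$ and $\Sigma$ give a formula to which Lemma 5.1 applies. Hence

$$\log(1/\sigma^*)\le2^{\operatorname{poly}(k,n)}\log H.$$

Since $\sigma_h\le\exp(-2^h/(4k))$, we obtain $h\le\operatorname{poly}(k,n,\log\log H)$.

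To bound $h'$, we may assume by Lemma 4.1 that $G$ contains at most $n+1$ codes. The condition $x\in X(G)$ then takes one universal block of polynomially many variables. The point $x(G)$ is the only solution of

$$x\in X(G),\qquad\text{no }x'\in X(G)\text{ satisfies }f(x')\prec f(x).$$

Thus the singleton $\{\mu(x(G))\}$ is also defined by a formula of the kind in Lemma 5.1. Each rational number $\rho^{m}$ in this formula can be introduced as a variable, fixed by a linear equation with integer coefficients at most $(4k)^{2^h}$. For $x(G)\in B$, the lemma gives

$$\log\frac1{|\mu(x(G))|}\le2^{\operatorname{poly}(k,n)}\bigl(\log H+2^h\log(4k)\bigr).$$

So (8) holds with $h'\le\operatorname{poly}(k,n,\log\log H)$. $\square$

We can now remove the box.

**Theorem 5.3.** *Let the entries of $c,A_0,\dots,A_n$ be integers bounded in absolute value by $H\ge4$. In the model of Section 4, there is a randomized algorithm that determines which of the following holds for problem (1):*

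*(i) it is infeasible;*

*(ii) it is unbounded below;*

*(iii) its infimum is finite and not attained;*

*(iv) it has an optimal solution.*

*In case (iv), the algorithm returns an exact optimal solution. The answer is always correct, and the expected cost is $\operatorname{poly}(k,n,\log\log H)$.*

**Proof.** Apply Lemma 5.1 to the three sets

$$\{R>0:X\cap\Pi_R\ne\emptyset\},\qquad\{R>0:\Pi_R\text{ contains an optimal solution of (1)}\},\qquad\{c^Tx:x\in X\}.$$

For a sufficiently large absolute integer constant $C$, the number

$$R:=H^{2^{(k+n)^C}}\tag{9}$$

has the following properties:

- if $X\neq\emptyset$, then $X$ meets the interior of $\Pi_R$;
- if (1) has an optimal solution, then it has one in $\Pi_R$;
- a finite infimum of (1) is greater than $-R$.

We compute $R$ by repeated squaring. Since $\log\log R=(k+n)^C+\log\log H$, all the applications of Theorem 5.2 below have the required expected cost.

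If $X\cap\Pi_R=\emptyset$, we are in case (i). Otherwise compute minimizers $x'$ and $x''$ of $c^Tx$ on $X\cap\Pi_R$ and $X\cap\Pi_{2R}$, respectively.

If $c^Tx'=c^Tx''$, then $x'$ is a local minimizer on $X$, because it lies in the interior of $\Pi_{2R}$. By convexity, it is an optimal solution of (1).

If $c^Tx'>c^Tx''$, then (1) has no optimal solution, by the choice of $R$. In this case it is unbounded exactly when the system $x\in X$, $c^Tx\le-R$ is feasible. This is an LCP system of order $k+1$ with integer data bounded by $R$. Its feasibility is decided as in case (i), with $R$ in place of $H$. $\square$

Case (i) includes weakly infeasible systems. Case (iv) includes problems with a positive duality gap and problems with infinitely many immobile indices.

For real data, the cost in Theorem 5.2 depends on the problem. If an approximate solution is enough, the dependence disappears.

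**Theorem 5.4.** *Let the entries of $c,A_0,\dots,A_n$ be real numbers in $[-1,1]$, let $X\cap\Pi_1\neq\emptyset$, and let $0<\varepsilon<1/4$. In the model of Section 4, one can find $x\in\Pi_1$ with*

$$c^Tx\le\min_{x'\in X\cap\Pi_1}c^Tx'+\varepsilon,\qquad t^T\mathcal A(x)t\ge-\varepsilon\ \ \forall t\in T,\tag{10}$$

*at an expected cost $\operatorname{poly}(k,n,\log\log(1/\varepsilon))$.*

**Proof.** Put $\eta:=\varepsilon/(n+1)$. Use the procedure of Section 4 with this $\eta$, with $\Pi=\Pi_1$, and with $\mathcal A$ replaced by

$$\tilde{\mathcal A}(x):=\mathcal A(x)+\eta\,ee^T.$$

Let $x^0$ minimize $f_0$ on $\{x\in\Pi:\tilde{\mathcal A}(x)\in\mathcal C\}$. All the sets $X(G)$ are nonempty. Every point $x$ produced satisfies $f_0(x)\le f_0(x^0)$, and hence the first inequality in (10).

Take $\bar x\in X\cap\Pi$. It is a Slater point of the modified problem, since $t^T\tilde{\mathcal A}(\bar x)t\ge\eta$ on $T$. By the multiplier rule for convex SIP under the Slater condition [27], there are $\mu_j\ge0$ and $\tau(j)\in T$ such that

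$$\Lambda(x):=f_0(x)-\sum_j\mu_j\,\tau(j)^T\tilde{\mathcal A}(x)\tau(j)$$

attains its minimum on $\Pi$ at $x^0$, with the value $f_0(x^0)$. By Carathéodory's theorem in the space of affine functions, $n+1$ terms suffice. Evaluation at $\bar x$ and strong convexity give

$$\sum_j\mu_j\le\frac{3n}{\eta},\qquad \Lambda(x)\ge f_0(x^0)+\eta\|x-x^0\|^2\quad\forall x\in\Pi.\tag{11}$$

Choose the least $h\geq1$ such that

$$\kappa:=\bigl(1+2k(n+2)\bigr)\sigma_h\le\frac{\eta^4}{3n^2},$$

and put $\delta:=\sigma_h$. Then $h\le\operatorname{poly}(k,n,\log\log(1/\varepsilon))$.

In each $\tau(j)$, replace the coordinates smaller than $\sigma_h$ by zero, and choose a cell containing the resulting vector. The entries of $\tilde{\mathcal A}(x)$ are bounded by $n+2$ on $\Pi$. So the replacement changes the value of the quadratic form by at most $2k(n+2)\sigma_h$.

With probability at least $1/2$, $\mathrm{EX}(h,\delta)$ produces a point $x$ that violates none of these cells. For such a point, $\tau(j)^T\tilde{\mathcal A}(x)\tau(j)\ge-\kappa$ for all $j$. By (11),

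$$\|x-x^0\|_1^2\le n\|x-x^0\|^2\le3n^2\kappa/\eta^2\le\eta^2.$$

Hence $t^T\mathcal A(x)t\ge-2\eta\ge-\varepsilon$ on $T$. The second inequality in (10) can be checked by one copositivity test. We repeat the procedure until some point passes this test. $\square$

## 6. Regularization and completely positive factorization

The regularization in [4] starts from the set $T^*$. This set can be described by a single matrix, which our algorithm finds.

**Proposition 6.1.** *Let problem (1) be feasible and have integer data bounded in absolute value by $H\ge4$. In the model of Section 4, at an expected cost $\operatorname{poly}(k,n,\log\log H)$, one can compute the affine hull of $X$ and a point $\bar x\in X$ with*

$$T^*=\{t\in T:\ t^T\mathcal A(\bar x)t=0\}.\tag{12}$$

*Within the same bound, one can decide whether the Slater condition and the Isolation Assumption hold.*

**Proof.** Let $R$ be given by (9). Since $X$ meets the interior of $\Pi_R$, the sets $X$ and $X\cap\Pi_R$ have the same affine hull. For $i=1,\dots,n$, apply Theorem 5.2 to the problem

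$$\max\ (x'_i-x''_i)\quad\text{s.t.}\quad x',x''\in X\cap\Pi_R,\quad x'_j=x''_j\ \ \forall j<i.$$

After the equal variables are identified, this is an LCP problem on a box, with integer data and a block diagonal matrix of order $2k$.

Its value is positive exactly when some vector parallel to $\operatorname{aff}X$ has its first nonzero coordinate in position $i$. There are $\dim X$ such positions, and the corresponding differences $x'-x''$ are linearly independent. Hence the $2n$ computed points affinely span $\operatorname{aff}X$, and their average $\bar x$ lies in the relative interior of $X$.

An affine function that is nonnegative on $X$ and vanishes at $\bar x$ vanishes on all of $X$. This proves (12). The Slater condition holds exactly when $D:=\mathcal A(\bar x)$ is strictly copositive.

We claim that $T^*$ is infinite if and only if there are distinct $t,t'\in T$ and $\beta\in\{0,1\}^k$ with

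$$t\le\beta,\qquad t'\le\beta,\qquad \beta_p(Dt)_p=\beta_p(Dt')_p=0\ \ \forall p.\tag{13}$$

Indeed, (13) implies $[t,t']\subset T^*$. Conversely, an infinite set $T^*$ contains two indices with the same support. Both minimize the form on $\mathbb R^k_+$, so (13) holds with $\beta$ equal to the indicator of that support.

If $T^*\neq\emptyset$, the maximum of $\|t-t'\|_\infty$ over $t,t'\in T$ and binary $\beta$ subject to (13) is attained. The point $\bar x$ is built from $n$ independently defined lexicographic minimizers, so Lemma 5.1 applies to this maximum. It is therefore either zero or at least

$$\delta_0:=H^{-2^{(k+n)^{C'}}}$$

for an absolute integer constant $C'$. For each $p$, decide the feasibility of (13) together with $t,t'\in T$ and $t_p-t'_p\ge\delta_0$. As in Lemma 4.2, this takes one copositivity test for each $p$. $\square$

The second application concerns the cone $\mathcal C^*=\operatorname{conv}\{tt^T:t\in\mathbb R^k_+\}$ of completely positive matrices. The exact algorithm of [28] applies to matrices that have a rational factorization. In our model, no such condition is needed, and the matrix may lie on the boundary of $\mathcal C^*$.

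**Proposition 6.2.** *Let $U\in\mathcal S(k)$ have integer entries bounded in absolute value by $H\ge4$. In the model of Section 4, at an expected cost $\operatorname{poly}(k,\log\log H)$, one can find either $D\in\mathcal C$ with $U\bullet D<0$, or vectors $\tau(j)\ge0$ with $U=\sum_j\tau(j)\tau(j)^T$.*

**Proof.** Apply Theorem 5.2 to minimize $U\bullet D$ over the copositive matrices with entries in $[-1,1]$. If the minimum is negative, return the minimizer.

Otherwise the minimum is zero, and so is the value of the relaxation given by the last list $G$. By homogeneity, $U\bullet D\ge0$ for every $D$ whose quadratic form is nonnegative on $E:=\bigcup_{w\in G}E_w$. Thus $U$ belongs to the closure of the convex cone generated by the matrices $tt^T$, $t\in E$.

This cone is closed. Indeed, if the vector $a$ in the code $w$ is nonzero, then $E_w$ is compact and avoids the origin. If $a=0$, then $E_w$ is a segment of a coordinate axis or the origin alone. Hence the nonzero generators, normalized to trace one, form a compact set.

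By Lemma 3.1, the SDP system

$$U=\sum_{w\in G}P_wY_wP_w^T,\qquad Y_w\in\mathcal Y,$$

is therefore feasible. Solve it, and decompose each $Y_w$ as in Lemma 3.1, using the SDP oracle to take square roots. The vectors $P_wy$ obtained in this way are nonnegative and give the required factorization. $\square$

## 7. Conclusions

For integer data, in the randomized real number model, exact LCP reduces in expected polynomial time to two of its special cases, SDP and copositivity testing. No CQ is required, and the immobile indices need not be known or isolated. They enter through Theorem 2.1, which makes a finite family of cuts exact.

The results have three limitations.

- They count exact operations and oracle queries. They do not bound bit complexity, and we make no claim about practical performance.
- The uniform polynomial bound for exact solutions is proved for integer data only, and hence for rational data after clearing denominators.
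- An unattained finite infimum is recognized, but its exact value is not computed.

It remains open whether randomization can be removed, whether tests of order $k$ suffice, and whether the cost of an exact solution can be bounded by a polynomial in $k$ and $n$ alone.
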